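# What a Small Embedding Loss Certifies: Sharp Thresholds for Graphs with Prescribed Riemannian Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can search for a graph with a prescribed Riemannian metric by minimizing the squared residual of the embedding equations. Feng, Li, Panageas and Wang showed that suitably initialized gradient flow reaches zero training loss on the diagonal equations. We ask what a small loss certifies when no graph has the prescribed metric.

For every smooth metric on a cube with $g_{ii}>1$, we construct exact solutions of the diagonal equations with gradient in $B^{1/2}_{1,\infty}$. Under an open and dense incompatibility condition this is optimal, and solutions exist in $H^s$ exactly when $s<5/4$. For surfaces satisfying that condition we prove two further laws.

- The least population loss of a sufficiently wide two-layer ReLU² network with bias, within distance $R$ of its random initialization, has order $R^{-4/7}$.
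- Minimum $H^s$-norm interpolants ($s>2$) of $N$ grid samples have mean squared slope error of order $N^{-1/3}$ if the signs of the slopes are free, and of order one if the signs are constant.

If $g-I=v\otimes v$ with $v$ not closed, the complete system has no solution, yet for surfaces its loss obeys the same two laws. In higher dimensions the exponents change when $v\wedge dv\not\equiv0$.

## 1. Introduction

Physics-informed learning replaces a partial differential equation (PDE) by the minimization of its squared residual over a family of neural networks (Raissi et al., 2019). Much of its convergence theory rests on over-parametrization: a wide network can fit finitely many labels while its weights stay near their initial values (Du et al., 2019). Convergence is now known for linear PDEs (Luo & Yang, 2020) and for certain nonlinear ones (Sirignano et al., 2026). Feng et al. (2023) brought this approach to geometry. They seek a surface with metric $g$ as the graph of a function $h$, which gives
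$$1+(\partial_1h)^2=g_{11},\qquad 1+(\partial_2h)^2=g_{22},\qquad \partial_1h\,\partial_2h=g_{12}.\tag{1}$$
Their loss contains the first two equations. Their theorem states that the training loss decays exponentially if the slopes at the samples start near the positive square roots.

System (1) is overdetermined, and for most metrics it has no solution. The training theorem nevertheless needs no compatibility condition. One might expect the incompatibility to reappear as a positive lower bound on the population loss. It does not, because the equations determine the slopes only up to sign, and sign changes can hide the failure of mixed derivatives to commute. We therefore ask: *how rough must a surface be, and how large must the weights be, for the loss to vanish on an incompatible metric?*

We answer with matching upper and lower bounds, for smooth metrics on a cube with $g_{ii}>1$. Theorem 3.1 finds the exact regularity, endpoint included, at which the diagonal equations become solvable. Theorems 3.2 and 3.3 give the least loss at a given Sobolev norm and at a given weight displacement of a wide network. Theorem 3.5 gives the learning curve of minimum-norm interpolation on a grid. The last three theorems also cover the complete system when $g-I$ has rank one. The upper bounds come from constructions, and we do not claim that gradient descent attains them.

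Lipschitz solutions of systems $|\partial_ih|=a_i(x)$ are classical (Dacorogna & Marcellini, 1999), but that theory gives no regularity for the gradient. For constant-coefficient inclusions in elasticity, Rüland et al. (2018) obtained fractional regularity by interpolating between $L^1$ and $BV$, a step we also use. Rüland et al. (2019) derived upper limits on regularity from energy scaling laws and raised the question of a sharp threshold.

The closest work is that of Alberti et al. (2025), which refines Alberti (1991). They show that a set on which a surface is tangent to a non-involutive distribution is null if its indicator lies in $W^{\sigma,1}$ with $\sigma>1/2$. For $\sigma<1/2$ they construct functions with prescribed gradient on a large Cantor set, whose indicator lies in $W^{\sigma,1}$. The obstruction above $1/2$ is thus their phenomenon. We add a construction that solves the equations almost everywhere, and we settle the endpoint from both sides.

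Scaling laws for multi-well energies go back to Kohn & Müller (1994), where boundary conditions force the oscillations. Ginster (2025) treats the diagonal loss with constant coefficients. Here there are no boundary conditions, and the metric alone forces the oscillations. Other gaps between small residuals and solutions are studied by Langer (2026) and Esteve-Yagüe et al. (2026). We know of no earlier sharp rate in the weights or the sample size for a residual loss whose equation has no solution.

## 2. Preliminaries

Throughout, $n\ge2$ and $\Omega=(0,1)^n$. Positive constants $c,C$ may depend on the metric and on the fixed parameters of a statement. We write $A\asymp B$ for $cB\le A\le CB$, and $\chi_t$ denotes a standard nonnegative mollifier supported in the ball of radius $t$.

### 2.1. Over-parametrized Neural Networks

Let $\sigma(t)=\max(t,0)$ and $\tilde x=(x,1)$. We use the network
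$$f_{\mathbf W}(x)=\frac1{\sqrt m}\sum_{r=1}^m\epsilon_r\,\sigma(\mathbf w_r\cdot\tilde x)^2,\qquad \mathbf w_r\in\mathbb R^{n+1}.$$
The signs $\epsilon_r=\pm1$ are uniformly random and stay fixed. The initial weights $\mathbf W_0=(\mathbf w_r^0)$ are uniform on $\mathbb S^n$, and all these variables are independent. We measure $|\mathbf W-\mathbf W_0|$ in the Frobenius norm. Unlike Feng et al. (2023), we include a bias, since otherwise the network is homogeneous and cannot approximate general functions on $\Omega$.

We use the following result of Liu et al. (2025, Theorem 2.3 with $k=1$).

**Theorem 2.1.** *The map $\psi\mapsto\int_{\mathbb S^n}\sigma(\mathbf w\cdot\tilde x)\psi(\mathbf w)\,d\mathbf w$ is bounded from $L^2(\mathbb S^n)$ onto $H^{(n+3)/2}(\Omega)$. The Sobolev norm of a function is equivalent to the least norm of a preimage.*

### 2.2. Graphs with Prescribed Metric

The graph of $f$ has metric $I+\nabla f\otimes\nabla f$. Let $g$ be smooth with $g_{ii}>1$ on a neighbourhood of $\overline\Omega$, and put $a_i=\sqrt{g_{ii}-1}$. The two population losses are
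$$L_{\rm diag}(f)=\int_\Omega\sum_i\big((\partial_if)^2-a_i^2\big)^2,\qquad L_{\rm full}(f)=\int_\Omega|I+\nabla f\otimes\nabla f-g|^2 .$$
If $g-I$ has rank above one somewhere in $\Omega$, then $L_{\rm full}$ has a positive lower bound. So whenever we use $L_{\rm full}$, we assume that $g-I=v\otimes v$ near $\overline\Omega$ for a smooth field $v$. We identify vector fields with one-forms.

The *branches* of $L_{\rm diag}$ are the $2^n$ fields $(\pm a_1,\dots,\pm a_n)$. The branches of $L_{\rm full}$ are $\pm v$. Let $K(x)$ be the set of their values at $x$, and define the slope error
$$D_f(x)=\operatorname{dist}(\nabla f(x),K(x)),\qquad E(f)=\int_\Omega D_f^2 .$$
For either loss $L$, an elementary pointwise comparison gives
$$cE(f)\le L(f)\le C\int_\Omega(1+|\nabla f|)^2D_f^2 .\tag{2}$$

We consider three kinds of incompatibility, each with an index $\kappa$.

| Case | Loss | Assumption | $\kappa$ |
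|---|---|---|---|
| (D) | $L_{\rm diag}$ | at some point of $\Omega$, every branch $\xi$ has $d\xi\ne0$ | 1 |
| (I) | $L_{\rm full}$ | $dv\not\equiv0$ in $\Omega$, and $v\wedge dv=0$ near $\overline\Omega$ | 1 |
| (C) | $L_{\rm full}$ | $v\wedge dv\neq0$ at some point of $\Omega$ | 2 |

Condition (D) is open and dense among the metrics considered. For $n=2$ it says that $|\partial_2a_1|\ne|\partial_1a_2|$ somewhere. For $n=2$, case (I) covers every $v$ that is not closed in $\Omega$, and case (C) does not occur.

## 3. Main Results

### 3.1. Surfaces of Zero Loss

We measure regularity by
$$\omega_h(t)=\sup_{|y|\le t}\int_{\Omega\cap(\Omega-y)}|\nabla h(x+y)-\nabla h(x)|\,dx .$$
The bound $\omega_h(t)\le C\sqrt t$ says that $\nabla h\in B^{1/2}_{1,\infty}$.

**Theorem 3.1.** *Let $g$ be as in Section 2.2.*

*(a) Let $u\in C^1(\overline\Omega)$ satisfy $|\partial_iu|\le a_i$ for all $i$, and let $\varepsilon>0$. There is a Lipschitz function $h$ with*
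$$L_{\rm diag}(h)=0,\qquad \|h-u\|_\infty\le\varepsilon,\qquad \omega_h(t)\le C\sqrt t\quad\text{for all }t>0.$$

*(b) In case (D), every Lipschitz $h$ with $L_{\rm diag}(h)=0$ satisfies $\omega_h(t)\ge c\sqrt t$ for all small $t$. Such an $h$ exists in $H^s(\Omega)$ if and only if $s<5/4$.*

*(c) In cases (I) and (C), no Lipschitz $h$ has $L_{\rm full}(h)=0$.*

Taking $u=0$ shows that the diagonal loss vanishes on surfaces arbitrarily close to a plane, whatever the metric.

The exponent comes from a balance on loops. A branch has circulation of order $\ell^2$ around a loop of size $\ell$, while a gradient has none. So a typical loop must cross a layer of width about $\ell^2$ in which some slope has changed sign. Our construction produces such layers at every dyadic scale, by repeatedly taking a minimum of cones. The proof is in Appendix A.

### 3.2. The Cost of a Small Loss

From now on we assume one of (D), (I), (C), and $L$ is the corresponding loss. For $s>1+n/2$ put
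$$\beta=(\kappa+2)(s-1)-1 .$$

**Theorem 3.2.** *For $s>1+n/2$ and all large $R$,*
$$\inf\{L(f):\|f\|_{H^s(\Omega)}\le R\}\asymp R^{-2/\beta}.$$
*The same holds with $E$ in place of $L$.*

In cases (I) and (C) the loss therefore tends to zero although the equation has no solution. Training the first layer of a wide ReLU² network corresponds to $s=(n+3)/2$.

**Theorem 3.3.** *Fix $\eta\in(0,1)$. There is $R_0$ such that, with probability at least $1-\eta$, simultaneously for all $R_0\le R\le m^{1/24}$,*
$$\inf_{|\mathbf W-\mathbf W_0|\le R}L(f_{\mathbf W})\asymp\begin{cases}R^{-4/(3n+1)}&\text{in cases (D) and (I)},\\ R^{-2/(2n+1)}&\text{in case (C)}.\end{cases}$$

For surfaces the exponent is $4/7$, with or without the third equation of (1). In higher dimensions, restoring the off-diagonal equations changes the exponent if the hyperplanes $v^\perp$ are not integrable. The proofs are in Appendices B and C.

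**Corollary 3.4.** *Let $n=2$ and assume the event of Theorem 3.3. Let $\mathbf W(t)$ start at $\mathbf W_0$ and satisfy $\int_0^t|\dot{\mathbf W}|^2\le B$. This holds for gradient flow on any nonnegative training objective with initial value at most $B$. Then*
$$L(f_{\mathbf W(t)})\ge c\,(Bt)^{-2/7}\qquad\text{whenever }R_0^2\le Bt\le m^{1/12}.$$

*Proof.* By Cauchy–Schwarz, $|\mathbf W(t)-\mathbf W_0|\le\sqrt{Bt}$. ∎

### 3.3. Interpolation of the Training Equations

Divide $\Omega$ into $N$ equal cubes and let $X_N$ be the set of their centres. The functions of zero training loss form the set
$$\mathcal I_N=\{f\in H^s(\Omega):\nabla f(x)\in K(x)\text{ for all }x\in X_N\}.$$
For a branch $\xi$, let $\mathcal I_N^\xi$ be the subset on which $\nabla f=\xi$ at every sample. The convergence theorem of Feng et al. (2023) selects one branch in this way, namely the positive square roots.

**Theorem 3.5.** *Fix $s>1+n/2$ and $B\ge1$, and let $N$ be large.*

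*(a) The least $H^s$ norm in $\mathcal I_N$ has order $N^{(s-1)/n-1/(n(\kappa+2))}$. Every $f\in\mathcal I_N$ whose norm is within a factor $B$ of the least satisfies*
$$E(f)\asymp N^{-2/(n(\kappa+2))}.$$

*(b) The least $H^s$ norm in $\mathcal I_N^\xi$ has order $N^{(s-1)/n}$. Every $f\in\mathcal I^\xi_N$ whose norm is within a factor $B$ of the least satisfies $E(f)\asymp1$.*

For surfaces the learning curve in (a) is $N^{-1/3}$, independently of $s$. Thus the best interpolants generalize even when there is no solution to learn. Constant signs cost polynomially more norm and, by (2), leave the population loss bounded below. The proof is in Appendix D.

## 4. Examples

We give two examples that can be checked by hand. The first concerns width, for which the loop argument gives a bound without any restriction on the weights.

**Proposition 4.1.** *In cases (D) and (I), every two-layer ReLU² network $f$ of width $m$, with arbitrary weights in both layers, satisfies $L(f)\ge cm^{-2}$. For $n=2$ and $(a_1,a_2)=(1+x_2/2,\,1)$, the infimum of $L_{\rm diag}$ over these networks has order $m^{-2}$.*

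The proof is in Appendix E.

For the second example, take $n=3$ and $v=(1,\,1+x_1,\,1)$, so that both (D) and (C) hold. The diagonal loss can be made zero, its network law is $R^{-2/5}$, and its learning curve is $N^{-2/9}$. The full loss is never zero, its network law is $R^{-2/7}$, and its learning curve is $N^{-1/6}$.

## 5. Conclusion

A small embedding loss, even on the whole domain, does not certify that a graph with the prescribed metric exists. The incompatibility appears instead in the regularity of the surface, the size of the weights and the learning curve, and we have determined each up to constants in the settings above. We leave open whether gradient descent finds the optimal sign patterns, the learning curve for random samples, and the sharp width law for a general metric.

## A. Proof of Theorem 3.1

### A.1. Construction of Exact Solutions

Each step of the construction is a local version of the extension formula of McShane (1934).

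Extend $a_i$ and $u$ to $\mathbb R^n$ by composing with the nearest-point projection onto $\overline\Omega$. Multiply $u$ by a factor slightly below one, changing it by at most $\varepsilon/2$ on $\Omega$. Then $|\partial_iu|\le a_i-4\mu$ along every line in direction $i$, for some $\mu>0$.

Let $A=\max_i\|a_i\|_\infty$, and let $\Lambda\geq1$ be a Lipschitz constant of all the $a_i$ for the norm $|\cdot|_1$. Put
$$J=nA/\mu\ge4n,\qquad \ell_j=2^{-j}\ell_0,\qquad d_j=16\Lambda(J+n)\ell_j,\qquad \Sigma_j=\ell_j\mathbb Z^n,$$
where $\ell_0$ is so small that $d_0\le\mu$. Call $z\in\Sigma_j$ *admissible for $x$* if $|x-z|_1\le(J+n)\ell_j$. Starting from $h_{-1}=u$, define
$$h_j(x)=\min_{z\text{ admissible}}\big[h_{j-1}(z)+c_j(x,z)\big],\qquad c_j(x,z)=\sum_i(a_i(z)-d_j)|x_i-z_i| .$$

**Lemma A.1.** *For all $j\ge0$ the following hold.*

*(i) Every minimizer $z$ satisfies $|x-z|_1\le J\ell_j$.*

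*(ii) On each closed cube of the grid $\Sigma_j$, the function $h_j$ is the minimum of at most $C$ affine functions. Along every line in direction $i$, almost everywhere,*
$$\big||\partial_ih_j|-(a_i-d_j)\big|\le d_j/16.\tag{3}$$

*(iii) We have $0\le h_0-u\le2nA\ell_0$, and $0\le h_j-h_{j-1}\le2nd_j\ell_j$ for $j\ge1$.*

*Proof.* First we show that (i) implies (ii). Given a grid cube $Q$, consider the points of $\Sigma_j$ within $\ell^1$-distance $J\ell_j$ of $Q$. They are admissible for every $x\in Q$ and include all minimizers. For each of them $c_j(\cdot,z)$ is affine on $Q$, because $x_i-z_i$ does not change sign there. Its slopes are $\pm(a_i(z)-d_j)$, and $|a_i(z)-a_i(x)|\le d_j/16$. This proves (ii), and in particular $h_j$ is continuous.

We prove (i) and (iii) by induction. Let $j=0$ and let $z$ be admissible. Joining $x$ to $z$ by coordinate segments gives
$$u(z)+c_0(x,z)-u(x)\ge(4\mu-d_0-d_0/16)|x-z|_1\ge2\mu|x-z|_1 .$$
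For a nearest grid point, the left side is at most $2nA\ell_0$. Both claims follow.

Now let $j\ge1$, so that $d_{j-1}=2d_j$. For admissible $z$, estimate (3) for $h_{j-1}$ gives $|\partial_ih_{j-1}|\le a_i(z)-\frac32d_j$ on the box spanned by $x$ and $z$. Hence
$$h_{j-1}(z)+c_j(x,z)-h_{j-1}(x)\ge\tfrac12d_j|x-z|_1.\tag{4}$$

For an upper bound, let $z^0\in\Sigma_{j-1}$ be a minimizer in the definition of $h_{j-1}(x)$. Round each $x_i$ towards $z^0_i$ to the first multiple of $\ell_j$. The resulting point $z\in\Sigma_j$ lies in the box spanned by $x$ and $z^0$, and $|x-z|_1\le n\ell_j$. Since $z^0$ is also admissible for $z$ at level $j-1$,
$$h_{j-1}(z)\le h_{j-2}(z^0)+c_{j-1}(z,z^0)=h_{j-1}(x)-\sum_i(a_i(z^0)-2d_j)|x_i-z_i| .$$
For this $z$, the left side of (4) is therefore at most
$$\sum_i\big(a_i(z)-a_i(z^0)+d_j\big)|x_i-z_i|\le2nd_j\ell_j .$$
Together with (4), this proves (iii) and shows that every minimizer satisfies $|x-z|_1\le4n\ell_j\le J\ell_j$. ∎

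**Lemma A.2.** *For $j\ge1$, we have $\|\nabla h_j-\nabla h_{j-1}\|_{L^1(\Omega)}\le C\ell_j$.*

*Proof.* Put $\phi=h_j-h_{j-1}$. Take a segment in direction $i$ that crosses one cube of $\Sigma_j$. By Lemma A.1(ii), $h_{j-1}$ is concave on it. So it splits into at most two intervals, on each of which $\partial_ih_{j-1}$ has a constant sign $\epsilon$.

On such an interval $I$, estimate (3) gives
$$\epsilon\,\partial_i\phi\le|\partial_ih_j|-|\partial_ih_{j-1}|\le2d_j .$$
Hence $|\partial_i\phi|\le4d_j-\epsilon\,\partial_i\phi$. Integrating and using Lemma A.1(iii), we obtain $\int_I|\partial_i\phi|\le4d_j\ell_j+2nd_j\ell_j$. Integrate over the other coordinates and sum over the cubes. ∎

*Proof of Theorem 3.1(a).* The functions $h_j$ converge uniformly to a Lipschitz function $h$, which is within $\varepsilon/2$ of $u$ if $\ell_0$ is small. By Lemma A.2, $\|\nabla h-\nabla h_j\|_{L^1(\Omega)}\le C\ell_j$. So (3) gives $|\partial_ih|=a_i$ almost everywhere.

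By Lemma A.1(ii), the bounded field $\nabla h_j$ is piecewise constant, with a jump set of area at most $C/\ell_j$ in $\Omega$. Therefore
$$\omega_h(t)\le C(\ell_j+t/\ell_j)\qquad\text{for all }j .$$
For $t\le\ell_0^2$ choose $\ell_j\asymp\sqrt t$. For larger $t$ the bound is trivial. ∎

### A.2. A Loop Inequality

For a $C^1$ function $f$, let $Z_f$ be the set where some partial derivative vanishes. On a connected set that avoids $Z_f$, there is a single branch $\xi$ with
$$|\nabla f-\xi|\le CD_f .\tag{5}$$
For the diagonal loss, take the branch with the signs of $\nabla f$. For the full loss, take the branch whose first component has the sign of $\partial_1f$. At a point where the other branch is nearer we have $D_f\ge a_1$, so (5) holds there too.

**Lemma A.3.** *Assume (D), (I) or (C). There is a closed cube $U\subset\Omega$ with the following property. Let $f\in C^1(U)$, let $\ell$ be small, and let $0<\delta\le\ell^\kappa$. If $Z_f\cap U$ is covered by $k$ cubes of side $\delta$, then*
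$$k\,\delta^{n-1}\ell^\kappa\ge c\qquad\text{or}\qquad\int_UD_f\ge c\,\ell .$$

*Proof.* Let $U$ be a small cube centred at a point of incompatibility, and let $U'$ be the concentric cube of half the size. To each $x\in U'$ we attach a union of curves $\Gamma_x\subset U$ and a connected subset $I_x$, with three properties:

1. If $I_x$ avoids $Z_f$, then $\int_{\Gamma_x}D_f\ge c\ell^2$.
2. We have $\int_{U'}\int_{\Gamma_x}D_f\le C\ell\int_UD_f$.
3. The points $x$ for which $I_x$ meets a given cube of side $\delta$ have measure at most $C\delta^{n-1}\ell^\kappa$.

These imply the lemma. Indeed, if $k\delta^{n-1}\ell^\kappa$ is small, property 3 shows that property 1 applies on at least half of $U'$. Property 2 then gives the second alternative.

In cases (D) and (I), let $\Gamma_x=I_x$ be the union of the edges of $x+[0,\ell]^n$. Properties 2 and 3 are immediate. If $I_x$ avoids $Z_f$, take $\xi$ from (5). By Stokes' theorem, $\xi$ has circulation at least $c\ell^2$ in absolute value around some two-dimensional face. Since $\nabla f$ has zero circulation, property 1 follows.

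In case (C), choose smooth fields $X,Y$ on $U$ with $v\cdot X=v\cdot Y=0$ and $v\cdot[X,Y]\ne0$. Follow the flows of $X,Y,-X,-Y$, each for time $\ell$. This leads from $x$ to
$$\Phi(x)=x+\ell^2[X,Y](x)+O(\ell^3).$$
Let $I_x$ be the segment from $\Phi(x)$ to $x$, and let $\Gamma_x$ be the resulting closed loop.

Both branches annihilate the four flow arcs. So the tangential derivative of $f$ along them is at most $CD_f$, whatever the signs. Along $I_x$, the integral of either branch is at least $c\ell^2$ in absolute value. Property 1 follows from (5) and $\oint df=0$.

For each fixed value of the curve parameter, the map from $x$ to the corresponding point of $\Gamma_x$ is $C^1$-close to the identity. This gives property 2. It also gives property 3, after we sample $I_x$ at $O(\ell^2/\delta)$ equally spaced points. ∎

### A.3. Optimality and Nonexistence

*Proof of Theorem 3.1(b).* Put $f=h*\chi_t$ on $U$, with $t$ small. Then
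$$\int_UD_f\le\|\nabla f-\nabla h\|_{L^1(U)}\le\omega_h(t).$$
Suppose that $\partial_if(x)=0$. Since $|\partial_ih|=a_i\asymp1$, each sign of $\partial_ih$ occupies measure at least $ct^n$ in the ball $B(x,t)$. Consequently
$$\int_{|y|\le2t}\int_{B(x,t)}|\nabla h(x'+y)-\nabla h(x')|\,dx'dy\ge ct^{2n}.$$
Choose one point $x\in Z_f\cap U$ in each cube of the $t$-grid that meets this set. The balls have bounded overlap, so the number of these cubes satisfies $k\le Ct^{-n}\omega_h(2t)$. Apply Lemma A.3 with $\delta=t$ and $\ell=\sqrt t$. Either alternative gives $\omega_h(2t)\ge c\sqrt t$.

It remains to treat $H^s$. For the solution in (a), the gradient is bounded, so the squared $L^2$ norm of $\nabla h(\cdot+y)-\nabla h$ is at most $C|y|^{1/2}$. Hence $h\in H^s$ for all $s<5/4$.

Conversely, suppose that a solution has $\nabla h\in H^{1/4}(\Omega)$. Extension to $\mathbb R^n$ and Plancherel's theorem show that this squared norm is $o(|y|^{1/2})$. The branches are Lipschitz and uniformly separated, so
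$$|p-q|\le C|p-q|^2+C|y|\qquad\text{for }p\in K(x+y),\ q\in K(x).$$
Thus $\omega_h(t)=o(\sqrt t)$, a contradiction. ∎

*Proof of Theorem 3.1(c).* A solution has $\nabla h=\pm v$ almost everywhere. By Fubini's theorem, we can restrict to a small two-dimensional coordinate disc on which $dh=\pm v$ almost everywhere and $dv\ne0$. On a smaller disc there are smooth coordinates $(\psi,y)$ with $v=\rho\,d\psi$ and $\rho>0$. Then $\partial_yh=0$, so $\rho=|\partial_\psi h|$ is independent of $y$. This forces $dv=0$, a contradiction. ∎

## B. Proof of Theorem 3.2

In this appendix and in Appendix D, $\delta^{-1}$ is a large integer and
$$\ell=\delta^{1/(\kappa+2)},\qquad\text{so that}\qquad\delta^{s-1}/\ell=\ell^\beta .$$
For a cube $Q$ of side comparable to $\delta$, put
$$b_Q=\delta^{2(s-1)-n}|f|^2_{H^s(Q)},$$
using the Slobodeckij seminorm when $s$ is not an integer. For cubes with bounded overlap,
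$$\sum_Q\delta^nb_Q\le C\delta^{2(s-1)}\|f\|_{H^s}^2 .\tag{6}$$
By the Bramble–Hilbert lemma (Dupont & Scott, 1980), Sobolev embedding and scaling, there is a polynomial field $P_Q$ of degree less than $s$ with
$$\sup_Q|\nabla f-P_Q|\le Cb_Q^{1/2}.\tag{7}$$

**Proposition B.1.** *Every $f\in H^s(\Omega)$ satisfies*
$$\mathcal E:=E(f)+\delta^{2(s-1)}\|f\|_{H^s}^2\ge c\ell^2 .$$

*Proof.* Partition $\Omega$ into cubes $Q$ of side $\delta$, and let $m_Q$ be the mean of $D_f^2$ on $Q$. We claim that $\overline Q$ avoids $Z_f$ if $m_Q+b_Q+\delta^2$ is sufficiently small.

Let $p$ be the $i$th component of $P_Q$, and let $\alpha$ be the value of $a_i$ at the centre of $Q$. The mean of $(|p|-\alpha)^2$ on $Q$ is at most $C(m_Q+b_Q+\delta^2)$. Rescale $Q$ to the unit cube. The polynomials lie in a finite-dimensional space, and the only ones with $|p|\equiv\alpha$ are $\pm\alpha$. By compactness, $p$ is uniformly close to one of these two constants. Now (7) proves the claim.

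By (6), the set $Z_f$ is covered by $k\le C\delta^{-n}\mathcal E$ closed cubes. Lemma A.3 gives $\mathcal E\ell^\kappa/\delta\ge c$ or $\mathcal E^{1/2}\ge c\ell$. Both yield the proposition. ∎

The next lemma is a simple form of a fact studied by Savaré (1996). For a Lipschitz function, $|\nabla^2f|$ denotes the total variation measure of its distributional Hessian.

**Lemma B.2.** *Let $f$ be the minimum of $k$ Lipschitz functions $f_1,\dots,f_k$ on a ball $B_{2r}$. Then*
$$|\nabla^2f|(B_r)\le C_k\sum_j\big(|\nabla^2f_j|(B_{2r})+r^{n-1}\operatorname{Lip}f_j\big).$$

*Proof.* We have $2\min(f_1,f_2)=f_1+f_2-|f_1-f_2|$. By induction on nested balls, it suffices to treat the absolute value of one function $w$.

For a unit vector $e$, the distribution $\partial_e^2|w|+|\partial_e^2w|$ is nonnegative. This follows by mollifying $w$ and approximating $|w|$ by $\sqrt{w^2+\varepsilon}$. Test it against a cutoff function and integrate by parts once. Its mass on the smaller ball is then at most $|\partial_e^2w|(B_{2r})+Cr^{n-1}\operatorname{Lip}w$. Polarization gives the mixed derivatives. ∎

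**Proposition B.3.** *There is a smooth function $F$ with $|\nabla F|\le C$, $E(F)\le C\ell^2$, and $\|F\|_{H^j}\le C_j\delta^{1-j}\ell$ for every real $j\ge2$.*

*Proof.* We first construct a bounded Lipschitz function $f$ on the $\delta$-neighbourhood $\Omega_1$ of $\Omega$, with
$$D_f\le C\ell\ \text{ a.e.},\qquad|\nabla^2f|(\Omega_1)\le C\ell^{-\kappa}.\tag{8}$$
Let $S(t)=\operatorname{dist}(t,\mathbb Z)$. In case (D), take $f=\ell\sum_ia_i(x)S(x_i/\ell)$.

In the other cases put $\tau=\ell^\kappa$. We choose a radius $r$, and for each $z\in r\mathbb Z^n$ near $\overline\Omega$ we choose functions $\rho_z,\psi_z$ on $B(z,4nr)$.

- In case (I), $r$ is a small constant. By Frobenius' theorem we can write $v=\rho_z\nabla\psi_z$ with $0<\rho_z\le1$. These functions do not depend on $\ell$.
- In case (C), take $r=\ell$, $\rho_z=1$ and $\psi_z(x)=v(z)\cdot x$.

Define
$$f_z(x)=\tau\rho_z(x)\,S\big(\psi_z(x)/\tau\big)+\tau\frac{|x-z|^2}{r^2},\qquad f(x)=\min_{|x-z|<4nr}f_z(x).$$
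Comparison with a nearest $z$ shows that minimizers satisfy $|x-z|\le\sqrt n\,r$. So on each ball of radius $2r$, the function $f$ is the minimum of a fixed family of at most $C$ functions $f_z$.

In both cases $\nabla f_z=\pm v+O(\ell)$ almost everywhere, which gives the first part of (8). On a ball of radius $2r$, the gradient of $f_z$ jumps across $O(r/\tau)$ level sets of $\psi_z$, each of area $O(r^{n-1})$. Between them its derivative is bounded. So the Hessian has mass at most $Cr^n/\tau$ there. Apply Lemma B.2 and sum over $O(r^{-n})$ balls to obtain the second part of (8).

Now let $F=f*\chi_\delta$. Since $\nabla f$ is bounded,
$$\|\nabla F-\nabla f\|_{L^2(\Omega)}^2\le C\|\nabla F-\nabla f\|_{L^1(\Omega)}\le C\delta\ell^{-\kappa}=C\ell^2 .$$
Thus $E(F)\le C\ell^2$. For integers $j\ge2$,
$$\|\nabla^jF\|_{L^2}^2\le\|\nabla^jF\|_{L^\infty}\|\nabla^jF\|_{L^1}\le C\delta^{1-j}\cdot\delta^{2-j}\ell^{-\kappa}=C\delta^{2-2j}\ell^2 .$$
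Interpolation gives the remaining values of $j$. ∎

*Proof of Theorem 3.2.* Choose $\delta$ so that $\ell^\beta R$ is comparable to a sufficiently small constant. Proposition B.1 then gives $E(f)\ge c\ell^2\asymp R^{-2/\beta}$ whenever $\|f\|_{H^s}\le R$.

Next choose $\delta$ so that $\ell^\beta R$ is comparable to a sufficiently large constant. Proposition B.3 then gives $\|F\|_{H^s}\le R$ and $E(F)\le CR^{-2/\beta}$. Both bounds pass to $L$ by (2). ∎

## C. Proof of Theorem 3.3

Put $s=(n+3)/2$. We compare the network with a Sobolev ball in three steps. Throughout, $1\le R\le m^{1/24}$, $\Delta=\mathbf W-\mathbf W_0$ and $|\Delta|\le R$. Constants may depend on $\eta$.

**Linearization.** Define
$$T_m\Delta(x)=\frac2{\sqrt m}\sum_r\epsilon_r\,\sigma(\mathbf w_r^0\cdot\tilde x)\,\Delta_r\cdot\tilde x .$$
The contribution of neuron $r$ to $\nabla(f_{\mathbf W}-f_{\mathbf W_0}-T_m\Delta)$ is bounded by
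$$\frac C{\sqrt m}\Big(|\Delta_r|\,\mathbb I_{\{|\mathbf w_r^0\cdot\tilde x|\le C|\Delta_r|\}}+|\Delta_r|^2\Big).$$
For a unit vector $\mathbf w$, the set $\{x\in\Omega:|\mathbf w\cdot\tilde x|\le t\}$ has measure at most $Ct$. Indeed, either the first $n$ components of $\mathbf w$ have norm at least $1/(4\sqrt n)$, or $|\mathbf w\cdot\tilde x|\ge1/2$ on $\Omega$. Hölder's inequality therefore gives
$$\|\nabla(f_{\mathbf W}-f_{\mathbf W_0}-T_m\Delta)\|_{L^4}\le\frac C{\sqrt m}\sum_r\big(|\Delta_r|^{5/4}+|\Delta_r|^2\big)\le Cm^{-1/8}R^2\le\frac CR.\tag{9}$$

**Infinite width.** For $\psi\in L^2(\mathbb S^n;\mathbb R^{n+1})$, with the uniform probability measure, put
$$T\psi(x)=2\,\mathbb E_{\mathbf w}\big[\sigma(\mathbf w\cdot\tilde x)\,\psi(\mathbf w)\cdot\tilde x\big].$$
Multiplication by a coordinate is bounded on $H^s(\Omega)$, and the last coordinate of $\tilde x$ equals one. By Theorem 2.1, $T$ is bounded onto $H^s(\Omega)$, with preimages of comparable norm.

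Regard $T_m$ and $T$ as operators into $H^1(\Omega)$. Then $T_mT_m^*$ is an average of $m$ independent operators with bounded Hilbert–Schmidt norm and mean $TT^*$. By Chebyshev's inequality, with probability at least $1-\eta/2$,
$$\|T_mT_m^*-TT^*\|\le\varepsilon^2:=Cm^{-1/2}.$$
The lemma of Douglas (1966) states that $AA^*\preceq BB^*$ implies $A=BG$ for a contraction $G$. Apply it with $A=T_m$ and $B=(T,\varepsilon I)$. For every $\Delta$ we obtain $\psi$ with
$$\|\psi\|\le|\Delta|,\qquad\|T_m\Delta-T\psi\|_{H^1}\le\varepsilon|\Delta| .$$
The same holds with the roles of $\Delta$ and $\psi$ exchanged. When both have norm at most $R$, the gradients of $T_m\Delta$ and $T\psi$ are bounded by $CR$. Interpolating between $L^2$ and $L^\infty$, we get
$$\|\nabla(T_m\Delta-T\psi)\|_{L^4}\le Cm^{-1/8}R\le C/R.\tag{10}$$

**Initialization.** Each neuron is uniformly bounded in $W^{2,\infty}((-1,2)^n)$. By the inequalities of Khintchine and Markov, $\|f_{\mathbf W_0}\|_{W^{2,4}((-1,2)^n)}\le C$ with probability at least $1-\eta/2$. Put $\varrho=R^{-1/(s-1)}$ and $f^0=f_{\mathbf W_0}*\chi_\varrho$. On $\Omega$,
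$$\|\nabla(f_{\mathbf W_0}-f^0)\|_{L^4}\le C\varrho,\qquad\|f^0\|_{H^s}\le C\varrho^{2-s}=o(R).\tag{11}$$

**Conclusion.** For large $R$, estimates (9)–(11) give two statements.

- For each $\mathbf W$ with $|\mathbf W-\mathbf W_0|\le R$, the function $f=f^0+T\psi$ has $\|f\|_{H^s}\le CR$ and $\|\nabla(f_{\mathbf W}-f)\|_{L^4}\le C\varrho$.
- For each $F$ with $\|F\|_{H^s}\le cR$, we can solve $T\psi=F-f^0$ with $\|\psi\|\le R$. This gives $\mathbf W$ with $|\mathbf W-\mathbf W_0|\le R$ and $\|\nabla(f_{\mathbf W}-F)\|_{L^4}\le C\varrho$.

The bound $L(f)\le1$ implies $\|\nabla f\|_{L^4}\le C$, and $\sqrt L$ is Lipschitz in this seminorm on bounded sets. Also $\varrho=o(R^{-1/\beta})$, because $s-1<\beta$. Both bounds of Theorem 3.2 therefore transfer to the network. Finally, $\beta=(3n+1)/2$ when $\kappa=1$, and $\beta=2n+1$ when $\kappa=2$. ∎

## D. Proof of Theorem 3.5

Let $\delta=N^{-1/n}$ and fix an integer $q>2s$. Cover $\Omega$, with bounded overlap, by cubic blocks $Q$ of $q^n$ grid cells. A polynomial of degree less than $2s$ is determined by its values at the samples in a block. Its supremum on the block is at most $C$ times the largest absolute value at those samples.

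The following lemma adapts the sampling inequalities of Narcowich et al. (2005) to data of unknown sign.

**Lemma D.1.** *If $f\in\mathcal I_N$, then $D_f\le C(b_Q^{1/2}+\delta)$ on each block $Q$. If $f\in\mathcal I_N^\xi$, the same bound holds for $|\nabla f-\xi|$.*

*Proof.* Put $\theta=b_Q^{1/2}+\delta$, and let $x_Q$ be the centre of $Q$. Suppose first that all samples in $Q$ use one branch $\xi$. By (7), $|P_Q-\xi(x_Q)|\le C\theta$ at those samples, and hence on $Q$. Thus $|\nabla f-\xi|\le C\theta$ on $Q$. This proves the second claim.

For the first claim, note that $P_Q$ is within $C\theta$ of $K(x_Q)$ at every sample. If $\theta$ exceeds a fixed small constant, then $|P_Q|\le C(1+\theta)\le C'\theta$ on $Q$, and the claim follows.

Now let $\theta$ be small. A polynomial of degree less than $s$ whose square is constant at the samples is itself constant. By compactness, each component of $P_Q$ is therefore uniformly close to one of the two values $\pm a_i(x_Q)$. So all samples use one branch, and the first case applies. ∎

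We also need a way to correct the slopes at the samples. Let $\zeta$ be smooth, supported in $(-1/2,1/2)^n$, and equal to one near the origin. Given vectors $p_z$ for $z\in X_N$, the function
$$G(x)=\sum_{z\in X_N}\zeta\big((x-z)/\delta\big)\,p_z\cdot(x-z)$$
has $\nabla G(z)=p_z$. Its summands have disjoint supports. Scaling at integer orders and interpolation give
$$\delta^{2(s-1)}\|G\|^2_{H^s}\le C\delta^n\sum_z|p_z|^2 .\tag{12}$$

*Proof of part (a).* Lemma D.1 and (6) give
$$E(f)\le C\delta^{2(s-1)}\|f\|_{H^s}^2+C\delta^2\qquad\text{for }f\in\mathcal I_N.\tag{13}$$
Since $\delta=o(\ell)$, Proposition B.1 now yields $\|f\|_{H^s}\ge c\delta^{1-s}\ell$.

For the upper bound, take $F$ from Proposition B.3. Choose $p_z$ with $\nabla F(z)+p_z\in K(z)$ and $|p_z|=D_F(z)$. Sobolev's inequality on each cell controls the oscillation of $\nabla F$, and gives
$$\delta^n\sum_zD_F(z)^2\le CE(F)+C\delta^2+C\sum_{j=2}^{n+2}\delta^{2j-2}\|\nabla^jF\|_{L^2}^2\le C\ell^2 .$$
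By (12), the function $F+G\in\mathcal I_N$ has norm at most $C\delta^{1-s}\ell$. This determines the order of the least norm.

If $f$ is within a factor $B$ of the least norm, then (13) gives $E(f)\le C\ell^2$. Theorem 3.2 with $R\asymp\ell^{-\beta}$ gives $E(f)\ge c\ell^2$. ∎

*Proof of part (b).* The branch $\xi$ is not closed, so it pairs nontrivially with some smooth, compactly supported, divergence-free field. Hence
$$\|\nabla f-\xi\|_{L^1}\ge c_0>0\qquad\text{for every }f.\tag{14}$$
For $f\in\mathcal I_N^\xi$, Lemma D.1 gives
$$\|\nabla f-\xi\|_{L^2}^2\le C\delta^{2(s-1)}\|f\|_{H^s}^2+C\delta^2 .$$
Thus $\|f\|_{H^s}\ge c\delta^{1-s}$. Taking $p_z=\xi(z)$ in (12) gives the matching upper bound.

Let $f$ be within a factor $B$ of the least norm. Then $\sum_Q\delta^nb_Q\le C$ and $E(f)\le\|\nabla f-\xi\|^2_{L^2}\le C$. It remains to bound $E(f)$ from below.

Fix a large number $M$. On blocks with $b_Q\le M$, the rescaled fields $\nabla f$ are bounded in $H^{s-1}$, and so are equicontinuous. Hence there is $c_M>0$ such that, for small $\delta$, any such block on which the mean of $D_f^2$ is below $c_M$ avoids $Z_f$. The signs on that block agree with those at its samples, so (5) holds there with the given branch $\xi$.

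The remaining blocks have total volume at most $C(1/M+E(f)/c_M)$. By (14) and Cauchy–Schwarz,
$$c_0\le CE(f)^{1/2}+C\big(1/M+E(f)/c_M\big)^{1/2}.$$
Choosing $M$ large gives $E(f)\ge c$. ∎

## E. Proof of Proposition 4.1

The network $f$ is $C^1$. Along any line, each $\partial_if$ is continuous and piecewise affine with at most $m+1$ pieces. So $Z_f$ meets the line in a union of at most $n(m+1)$ intervals, some of which may be points.

Use the sets $\Gamma_x$ from Lemma A.3 with $\ell=c_1/m$. By Fubini's theorem, the points $x$ for which some edge contains an endpoint of one of the intervals on its line have measure at most $Cm\ell$. For small $c_1$, this is at most half the measure of $U'$.

For every other $x$, either $\Gamma_x$ avoids $Z_f$, or a whole edge lies in $Z_f$ and $D_f\ge c$ on that edge. In both cases $\int_{\Gamma_x}D_f\ge c\ell^2$. Averaging gives $\int_UD_f\ge c\ell$, and (2) gives $L(f)\ge cm^{-2}$.

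For the example, let $1/\ell$ be an integer. On the strip $j\ell\le x_2\le(j+1)\ell$, put
$$f(x)=\min\Big\{\big(1+\tfrac{j\ell}2\big)x_1+x_2-j\ell,\ \ \big(1+\tfrac{(j+1)\ell}2\big)x_1+(j+1)\ell-x_2\Big\}.$$
This function is continuous and satisfies $D_f\le\ell/2$. Its gradient jumps by a constant vector across each of $2/\ell-1$ disjoint lines that cross the square. So $f$ is an affine function plus $2/\ell-1$ ReLU neurons.

Each of these $2/\ell$ terms is a limit in $W^{1,4}(\Omega)$ of differences of two ReLU² neurons, by taking difference quotients in the bias. The infimum of $L_{\rm diag}$ at width $4/\ell$ is therefore at most $C\ell^2$. The metric satisfies (D), so the lower bound matches. ∎
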